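# Learning Hidden Tree and Bounded-Treewidth Models under Unknown Noise in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hidden graphical models in which the graph, the hidden distribution and the noisy channel at each node are all unknown. Over fixed finite alphabets, we show that invertibility of the channels alone makes hidden tree models properly learnable in KL divergence in polynomial time. Nothing is assumed about the hidden layer: its transition matrices may be singular, its edges arbitrarily weak or strong, and its degrees unbounded. This gives a universal structure estimator, which eventually returns a tree that explains the observable law exactly. We then treat every hidden graph of bounded treewidth. For $p$ nodes and any $\zeta>0$, a polynomial-time algorithm reaches KL error $\epsilon$ from $O((p/\epsilon)^{2+\zeta})$ samples. Under a positivity condition $O((p/\epsilon)^{1+\zeta})$ samples suffice, which is optimal up to $\zeta$ even without noise. Conversely, for every channel that has distinct columns and a kernel of dimension at least two, learning is as hard as sparse noisy parity, even if the channel is known. Finally, we show that no pre-processing rule makes the Chow-Liu algorithm recover every hidden tree, even under identically distributed noise.

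## 1 Introduction

The algorithm of Chow and Liu (1968) learns every tree-structured distribution in polynomial time. Its guarantee in KL divergence needs no condition on the distribution (Bhattacharyya et al., 2021; Daskalakis and Pan, 2021). If the variables are seen only through noisy channels, the observations do not factorize over any tree, and this guarantee is lost.

Nikolakakis, Kalogerias and Sarwate (2019) showed that the algorithm still finds the hidden tree when a statistic called the noisy information threshold is positive, and fails when it is negative. They repaired the failure for two families of channels with known parameters, using a different correction for each. They asked whether one rule can serve a large class of hidden models.

The main difficulty is that the channels need not be identifiable. They cannot be estimated first and inverted afterwards, and enumerating all $p$ of them takes exponential time. Our algorithm guesses the channel inverses at only a constant number of nodes at a time. A correct guess reveals how the other nodes split given those hidden variables. It also gives an unbiased score for *any* proposed conditional model, including one assembled from wrong guesses. Wrong guesses therefore never have to be detected or analyzed.

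The paper contains four results.

- Hidden tree models with unknown, non-identical, invertible channels are properly learnable in polynomial time, with no assumption on the hidden layer (Theorem 3). The tree is recovered up to observational equivalence (Corollary 4).
- Hidden models on unknown graphs of bounded treewidth are learnable in polynomial time under the same noise, at a near-optimal rate under positivity (Theorem 5).
- Invertibility cannot be dropped, assuming that sparse noisy parity is hard (Theorem 8).
- Exact recovery is impossible in general. Two trees can have the same observable law even though each model uses a single channel and the trees are not related by leaf exchanges (Proposition 9).

### 1.1 Related Work

Katiyar et al. (2020, 2021) and Casanellas et al. (2021) recover a noisy tree up to exchanges of leaves with their neighbors. These results use invertible hidden transition matrices. Zahin et al. (2022) treat general Gaussian graphs. Goel et al. (2019) learn Ising models under known flip rates. Bresler et al. (2008) observed that unknown noise can destroy identifiability.

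A hidden tree model is a special latent tree model. Latent trees with two states are learnable without further conditions (Cryan et al., 2001; Choo et al., 2023). For more states, Mossel and Roch (2006) require all determinants to be bounded away from zero, and show that singular models encode noisy parity. The spectral method of Hsu et al. (2012) assumes a known chain and rank conditions. Theorem 3 shows that singular *hidden* transitions cause no hardness when the channels are invertible. For noiseless data of bounded treewidth, Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) give polynomial-time algorithms under a strong connectivity condition. Theorem 5 allows unknown noise and needs no such condition.

Several of our tools are borrowed. Dynamic programming over separators and components is due to Arnborg et al. (1987). The partition rule of Section 4 adapts that of Chechetka and Guestrin (2007). Correcting a loss by a known channel inverse is standard for label noise (Natarajan et al., 2013; Patrini et al., 2017) and is also used by Goel et al. (2019). The statistic of Section 3 is modeled on the intrinsic information of Maurer and Wolf (1999). Lemma 6 is a standard decomposition argument (compare Bodlaender, 1988; Fomin et al., 2012).

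### 1.2 Notation

The node set is $V=[p]$ with $p\ge2$. For $A\subseteq V$ we write $X_A=(X_v)_{v\in A}$, and $\partial A$ is the set of neighbors of $A$ outside $A$. Logarithms are natural, $H$ is entropy, $I$ is mutual information, and $\operatorname{osc}f=\max f-\min f$. Throughout, $\epsilon,\delta\in(0,1/2)$. Implicit constants depend only on parameters declared fixed.

## 2 Model and Problem Statement

### 2.1 Hidden Models

The hidden vector $X\in[k]^p$ is Markov with respect to an unknown graph $G$. That is, $X_A$ and $X_{A'}$ are independent given $X_B$ whenever $B$ separates $A$ from $A'$. Given $X$, the observations $Y_v\in[m]$ are independent, with laws $W_v(\cdot\mid X_v)$. We regard the unknown channel $W_v$ as an $m\times k$ matrix, and write $P$ for the law of $(X,Y)$. If $G$ is a tree, this is a *hidden tree model*. From independent copies of $Y$ we seek a distribution $\hat Q$ with $D_{\rm KL}(P_Y\|\hat Q)\le\epsilon$.

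**Assumption 1 (Invertibility).** Each $W_v$ has a left inverse $\Phi_v$ whose columns sum to one and have $\ell_1$ norm at most $L$.

The learner knows $k$ and $L$. Any channel with least singular value $\sigma>0$ qualifies, with $L=1+2\sqrt k/\sigma$. Indeed, if $W^+$ is the pseudoinverse, take $\Phi=W^++\frac1k\mathbf 1(\mathbf 1^\top-\mathbf 1^\top W^+)$.

The next assumption is needed only for the faster rate in Theorem 5.

**Assumption 2 (Positivity).** There is $\alpha>0$ such that $P(x_A\mid x_R)\ge\alpha^{|A|}$ whenever $R$ is connected or empty and $A\cap R=\emptyset$.

This holds if $P(x_v\mid x_{V\setminus v})\ge\alpha$ always, as in Ising models of bounded width. It also holds on a tree of any degree whose pairwise probabilities are at least $\alpha$: root the tree in $R$ and reveal $A$ from the top down. The latter condition is the finite-alphabet form of Assumption 1 of Nikolakakis et al. (2019).

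### 2.2 Guessing a Channel Inverse

Let $\Phi_B=\bigotimes_{v\in B}\Phi_v$, with $\Phi_\emptyset=1$. Then
$$\mathbb E\big[\Phi_B(x,Y_B)\mid X,Y_{V\setminus B}\big]=\mathbb 1\{X_B=x\}.\tag{1}$$

Fix integers $\beta\ge1$ and $r\ge2$, put $q=(km)^\beta$, and let $N\ge16q$ be a grid size. A *guess* is a pair $(B,\Psi)$, where $|B|\le\beta$ and $\Psi$ is a $k^{|B|}\times m^{|B|}$ matrix with entries in $\frac1N\mathbb Z\cap[-L^\beta,L^\beta]$. It is *correct* if $\Psi$ is $\Phi_B$ rounded toward zero. There are polynomially many guesses in $p,L,N$.

A *grid kernel* is a Markov kernel whose entries are positive multiples of $1/N$. For any kernel $\nu$ with at most $q$ outputs, some grid kernel is entrywise at least $(1-q/N)\nu$. To obtain it, start from $(\lfloor(N-q)\nu\rfloor+1)/N$ and add the missing mass anywhere.

For a nonnegative array $\mu(z,y,y')$, with marginals denoted by omitting arguments, set
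$$F(\mu)=\sum_{z,y,y'}\Big|\mu(z,y,y')-\frac{\mu(z,y)\,\mu(z,y')}{\mu(z)}\Big|,\qquad 0/0=0 .$$
This vanishes under conditional independence. It is $4$-Lipschitz in $\ell_1$: the first term contributes $1$, the factor $\mu(z,y)$ contributes $1$, and the factor $\mu(z,y')/\mu(z)$ contributes $2$.

For disjoint $A,A',B$, let $\Delta^Y_B(A,A')$ be $F$ of the law of $(X_B,Y_A,Y_{A'})$. Let $\Delta^X_B(A,A')$ be $F$ of the law of $(X_B,X_A,X_{A'})$. Applying the channels or their inverses gives
$$\Delta_B^Y(A,A')\le\Delta_B^X(A,A')\le L^{|A|+|A'|}\Delta_B^Y(A,A').\tag{2}$$
Two laws on at most $k^r$ points at total variation distance $u$ have entropies within $\phi(u)=u\log(ek^r/u)$. The function $\phi$ is concave and increasing on $[0,1]$. Hence, for $|A|\le r$,
$$\Delta_B^X(A,A')\le u\le1\quad\Longrightarrow\quad I(X_A;X_{A'}\mid X_B)\le\phi(u).\tag{3}$$
Both (2) and (3) remain true if $X_B$ is replaced by a randomized function of $X_B$.

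Given a guess $(B,\Psi)$ and a batch of $n_0$ samples, apply $\Psi$ to the first coordinate of the empirical law of $(Y_B,Y_A,Y_{A'})$. Call the positive part of the result $\hat\mu$. Let $\mathcal E$ be the event that, for all correct guesses and all $|A\cup A'|\le r$, the array $\hat\mu$ is within $\eta/8$ in $\ell_1$ of the law of $(X_B,Y_A,Y_{A'})$. By (1), Hoeffding's inequality and a union bound, $\mathcal E$ has probability at least $1-\delta/2$ provided
$$n_0\ge c\,L^{2\beta}\eta^{-2}\log(p/\delta)\qquad\text{and}\qquad N\ge16q/\eta,\tag{4}$$
where $c=c(m,\beta,r)$.

### 2.3 The Algorithm

The algorithm has $h$ levels and uses $h+1$ independent batches of $n_0$ samples. The first batch produces families $\mathcal F_1,\dots,\mathcal F_h$ of partitions of subsets of $V$, with one partition per guess in each family. The family $\mathcal F_0$ contains only the partition $\{V\}$. Sections 3 and 4 specify these families and the allowed kernels.

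A *state* of level $j$ is a triple $(B,\Psi,C)$. Here $(B,\Psi)$ is a guess, and $C$ is a block, disjoint from $B$, of some partition in $\mathcal F_j$. A state stores a conditional distribution $Q(y_C\mid x_B)$.

**Algorithm 1.** For $j=h-1,\dots,0$, take a fresh batch and do the following at every state $(B,\Psi,C)$ of level $j$.

1. Enumerate every guess $(B',\Psi')$, every allowed kernel $M$, and every partition in $\mathcal F_{j+1}$ with blocks $C_1,\dots,C_l$ ($l\ge0$) whose union is $C\setminus B'$. If each state $(B',\Psi',C_i)$ of level $j+1$ stores some $Q_i$, form the candidate
$$Q(y_C\mid x)=\sum_{x'\in[k]^{B'}}M(x',y_{C\cap B'}\mid x)\prod_{i=1}^lQ_i(y_{C_i}\mid x').\tag{5}$$
2. If there are candidates, store one that minimizes
$$\hat\ell(Q)=-\frac1{n_0}\sum_{s=1}^{n_0}\sum_{x\in[k]^B}\Psi(x,Y^{(s)}_B)\log Q(Y_C^{(s)}\mid x).$$

Return the distribution $\hat Q$ stored at the level-$0$ state $(\emptyset,1,V)$.

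A stored distribution unfolds into a tree of at most $ph$ kernels, so it can be evaluated and sampled efficiently. The running time is polynomial in $p,L,N,h,n_0$.

Every allowed kernel will satisfy $\sum_{x'}M(x',y_{C\cap B'}\mid x)\ge N^{-|C\cap B'|}$. By induction, every candidate then satisfies $Q\ge N^{-|C|}$. Let $\omega\ge1$ be a bound on $\operatorname{osc}_x\log Q(y\mid x)$ over all candidates and all $y$. The value $\omega=p\log N$ is always valid.

### 2.4 Analysis of the Error

For a conditional distribution $Q$, define
$$D_{B,C}(Q)=\mathbb E\log\frac{P(Y_C\mid X_B)}{Q(Y_C\mid X_B)}.$$

**Lemma 1 (Scores).** Fix a state with a correct guess, a candidate $Q$ independent of the batch, $\theta\in(0,1]$ and $\Lambda\ge1$. There is a random variable $Z$, not depending on $Q$, such that with probability at least $1-4e^{-\Lambda}$,
$$|\hat\ell(Q)-Z-D_{B,C}(Q)|\le\theta D_{B,C}(Q)+\gamma_C,\qquad \gamma_C=\gamma+|C|\log N\Big(\frac{4\Lambda}{\theta n_0}+\frac qN\Big).$$
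In general one may take $\gamma=L^\beta\omega\sqrt{2\Lambda/n_0}$. Suppose that Assumption 2 holds, and that either $B=\emptyset$ or $C$ lies in a connected set disjoint from $B$. Then one may take $\gamma=c(L,\alpha,\beta)\,\omega\Lambda/(\theta n_0)$.

The proof is in Appendix A.1. We compare the algorithm with one good sequence of choices.

**Definition (Plan).** A *plan* is a rooted tree of depth less than $h$ whose vertices are pairs $(B,C)$, with root $(\emptyset,V)$. A vertex at depth $j$ carries a set $B'$ with $|B'|\le\beta$. Its children are $(B',C_1),\dots,(B',C_l)$, where the $C_i$ are blocks of one partition in $\mathcal F_{j+1}$ and have union $C\setminus B'$. Some allowed kernel must be at least $(1-q/N)^2$ times the law of $(X_{B'},Y_{C\cap B'})$ given $X_B$. The *defect* of the vertex is
$$\kappa(B,C)=\sum_iH(X_{C_i}\mid X_{B'})-H(X_{C\setminus B'}\mid X_{B\cup B'})\ \ge0 .$$

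**Proposition 2.** Condition on the first batch, and suppose there is a plan with total defect $\kappa$. Then, with probability at least $1-\delta/2$,
$$D_{\rm KL}(P_Y\|\hat Q)\le e\kappa+O\Big(ph\gamma+ph\log N\Big(\frac{h\Lambda}{n_0}+\frac qN\Big)\Big).\tag{6}$$
Here $\Lambda=O(\log(phLN/\delta))$, and $\gamma$ is any value for which Lemma 1 holds at every vertex of the plan with $\theta=1/(3h)$.

*Proof.* Identify each vertex with the state that has the correct guess. The candidates at a level are independent of that level's batch. By a union bound, the estimate of Lemma 1 holds for all candidates at all vertices of the plan.

Work upward from the leaves. At a vertex $(B,C)$, let $\tilde Q$ be the candidate (5) built from the plan's kernel $M$ and the distributions $Q_i$ stored at the children. Data processing, applied to the marginalization of $X_{B'}$, gives
$$\begin{aligned}D_{B,C}(\tilde Q)&\le\mathbb E\log\frac{P(X_{B'},Y_{C\cap B'}\mid X_B)\,P(Y_{C\setminus B'}\mid X_{B\cup B'})}{M(X_{B'},Y_{C\cap B'}\mid X_B)\prod_iQ_i(Y_{C_i}\mid X_{B'})}\\&\le\frac{4q}N+\mathbb E\log\frac{P(Y_{C\setminus B'}\mid X_{B\cup B'})}{\prod_iP(Y_{C_i}\mid X_{B'})}+\sum_iD_{B',C_i}(Q_i).\end{aligned}$$
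By data processing through the channels, the middle term is at most $\kappa(B,C)$.

The stored candidate $Q$ has $\hat\ell(Q)\le\hat\ell(\tilde Q)$. Lemma 1 gives $(1-\theta)D_{B,C}(Q)\le(1+\theta)D_{B,C}(\tilde Q)+2\gamma_C$, and therefore
$$D_{B,C}(Q)\le\Big(1+\frac1h\Big)\Big(\frac{4q}N+\kappa(B,C)+\sum_iD_{B',C_i}(Q_i)\Big)+3\gamma_C .$$
Unrolling over at most $h$ levels costs a factor of at most $e$. The sets $C$ at a given depth are disjoint, so $\sum|C|\le ph$ over the plan. This proves (6). ∎

## 3 Recovering a Tree from Noisy Data

**Theorem 3 (Trees).** Fix $k$ and $m$, and let $P$ be any hidden tree model satisfying Assumption 1. From
$$n=O\Big(\frac{p^7L^6}{\epsilon^2}\log^3\frac{pL}{\epsilon\delta}\Big)$$
samples, and in time polynomial in $p$, $L$, $1/\epsilon$ and $\log(1/\delta)$, Algorithm 1 returns a hidden tree model on the same nodes and alphabets. With probability at least $1-\delta$, its observable law $\hat Q$ satisfies $D_{\rm KL}(P_Y\|\hat Q)\le\epsilon$.

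**Remarks.** The noise may grow with $p$, since $L$ enters only polynomially. We have not optimized the exponent of $p$. The proof must handle dependencies too weak to test, because these can make the partitions found at different nodes incompatible. We use a statistic that is monotone along the tree, so slowly increasing thresholds force compatibility.

*Proof.* Take $\beta=1$, $r=2$ and $h=p$. We allow two kinds of kernels.

- *Attach:* $B'=\{u\}$ with $u\in C$, and $M=M_1(x_u\mid x_B)M_2(y_u\mid x_u)$ for grid kernels $M_1,M_2$.
- *Split:* $B'=B\neq\emptyset$, and $M$ is the identity.

In the output, each node is attached exactly once, and every node except the first is attached to an earlier one. So the output is a hidden tree model on $V$.

*The partitions.* For distinct $v,a,b$, define
$$d_v(a,b)=\min_Z F\big(\text{law of }(Z,Y_a,Y_b)\big),$$
where $Z\in[k]$ is obtained from $X_v$ through an arbitrary channel. Given a guess at $\{v\}$, compute $\hat d_v(a,b)$ from $\hat\mu$ by minimizing over grid channels. On $\mathcal E$, a correct guess has $|\hat d_v-d_v|\le\eta/2+8k/N\le\eta$. The guess contributes to $\mathcal F_j$ the partition of $V\setminus\{v\}$ into components of the graph $\{ab:\hat d_v(a,b)>2j\eta\}$.

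Assume $\mathcal E$. Root the true tree at node $1$, which has depth $1$, and let $T_u$ be the subtree of $u$. If $v$ has depth $j$, let $\Pi_v\in\mathcal F_j$ come from the correct guess at $v$. For each child $u$ of $v$ we have three facts.

(a) *The set $T_u$ is a union of blocks of $\Pi_v$.* If $v$ separates $a$ from $b$, the choice $Z=X_v$ shows that $d_v(a,b)=0$.

(b) *Every block of $\Pi_u$ inside $T_u$ lies in a block of $\Pi_v$.* Let $a,b\in T_u\setminus\{u\}$. Then $Z-X_v-X_u-(Y_a,Y_b)$ is a Markov chain, so $Z$ can be generated from $X_u$. Thus $d_u(a,b)\le d_v(a,b)$. It follows that $\hat d_u(a,b)>2(j+1)\eta$ implies $\hat d_v(a,b)>2j\eta$.

(c) *If $u$ and $b\in T_u$ lie in different blocks of $\Pi_v$, then*
$$H(X_b\mid X_v)-H(X_b\mid X_u)\le\phi(2pL^2\eta).$$
Here $d_v(u,b)\le(2j+1)\eta\le2p\eta$. Let $Z$ attain this minimum. Since $Z-X_v-X_u-X_b$ is a Markov chain, the left side is at most $H(X_b\mid Z)-H(X_b\mid X_u)=I(X_u;X_b\mid Z)$. Now apply (2) and (3).

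*The plan.* The root attaches node $1$, and its children carry the blocks of $\Pi_1$. Consider a vertex $(B,C)$ where $C$ is a block of $\Pi_v$ inside $T_u$, for a child $u$ of $v$. By (a) and (b), $C\setminus\{u\}$ is a union of blocks of $\Pi_u$, and these give the children. Attach $u$ if $u\in C$, and split otherwise.

Let $\pi(b)$ be the true parent of $b\ne1$, and let $\pi'(b)$ be the node to which the plan attaches $b$. The defect of a vertex equals $\sum_iH(X_{C_i}\mid X_{B'})-H(X_C\mid X_B)$, plus $H(X_u\mid X_B)$ if it attaches $u$. These terms telescope. Using the tree factorization of $H(X)$, we get
$$\kappa=\sum_{b\ne1}\big[H(X_b\mid X_{\pi'(b)})-H(X_b\mid X_{\pi(b)})\big].$$
The node $\pi'(b)$ is an ancestor of $b$. Let $\pi'(b)=u_0,u_1,\dots,u_l=\pi(b)$ be the path down the true tree. For $i\ge1$, the branch of the plan containing $b$ did not attach $u_i$. So $u_i$ and $b$ lie in different blocks of $\Pi_{u_{i-1}}$. Summing (c) along the path, and then over $b$, gives
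$$\kappa\le p^2\phi(2pL^2\eta).$$

Take $\eta$ to be a small constant times $\epsilon/(p^3L^2\log(p/\epsilon))$, so that $e\kappa\le\epsilon/2$. Take $N$ to be a sufficiently large polynomial in $pL/\epsilon$, and $\omega=p\log N$. Then a batch size $n_0=O(p^6L^6\epsilon^{-2}\log^3(pL/\epsilon\delta))$ satisfies (4) and makes the rest of (6) at most $\epsilon/2$. There are $p+1$ batches. ∎

Let $\mathcal T(P)$ be the set of trees that carry some hidden model, on the same alphabets, with observable law exactly $P_Y$. No amount of data can exclude a tree in $\mathcal T(P)$. Define
$$\mathbf J=\inf\{D_{\rm KL}(P_Y\|Q):Q\text{ is the observable law of a hidden model on a tree outside }\mathcal T(P)\}.$$

**Corollary 4 (Universal structure recovery).** We always have $\mathbf J>0$. Under Assumption 1, for any $\epsilon<\mathbf J$, the tree returned in Theorem 3 belongs to $\mathcal T(P)$ with probability at least $1-\delta$.

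*Proof.* The laws $Q$ in the infimum form a compact set that excludes $P_Y$, so $\mathbf J>0$ by Pinsker's inequality. A model within divergence $\epsilon<\mathbf J$ cannot lie on a tree outside $\mathcal T(P)$. ∎

Thus $\mathbf J$ plays the role of the noisy information threshold, but it is positive for every model. The sample size is polynomial in $p$, $L$ and $1/\mathbf J$.

## 4 Beyond Trees: Bounded Treewidth and Near-Optimal Rates

**Theorem 5 (Bounded treewidth).** Fix $k,m,t,L$ and $\zeta>0$. Suppose that $G$ has treewidth at most $t$ and that Assumption 1 holds. From
$$n=O\big((p/\epsilon)^{2+\zeta}\log(1/\delta)\big)$$
samples, and in time polynomial in $p/\epsilon$ and $\log(1/\delta)$, Algorithm 1 returns $\hat Q$ with $D_{\rm KL}(P_Y\|\hat Q)\le\epsilon$ with probability at least $1-\delta$. If Assumption 2 also holds with a fixed $\alpha$, the same is true with
$$n=O\big((p/\epsilon)^{1+\zeta}\log(1/\delta)\big).$$

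**Remarks.** Here $\hat Q$ is a latent tree model with a larger, constant hidden alphabet, so the learner is not proper. The exponent of the running time depends on the fixed parameters and is large.

The second rate is optimal up to $\zeta$, by a standard argument. Take noiseless independent signs with means $\pm\sqrt{c\epsilon/p}$, indexed by a code with $e^{\Omega(p)}$ words and distance $\Omega(p)$. For small $\epsilon$, their pairwise KL divergences and squared Hellinger distances are $\Theta(c\epsilon)$. For a large constant $c$, Fano's inequality forces $n=\Omega(p/\epsilon)$ (Tsybakov, 2009, Chapter 2).

On graphs with cycles, conditioning can create dependence, and the argument of Section 3 breaks down. We instead multiply the threshold by a constant at each level and use very few levels. Set $r=2(t+1)$.

**Lemma 6 (Separators).** Let $g\ge2$ be an integer and let $|\partial R|\le r$. There is a set $B'$ with $\partial R\subseteq B'\subseteq R\cup\partial R$ and $|B'|\le r(g+r)$ such that every component $R'$ of $G[R\setminus B']$ has $|R'|\le|R|/g$ and $|\partial R'|\le r$.

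The proof is in Appendix A.2.

Given a guess $(B,\Psi)$ and a threshold $\tau$, call $A\subseteq V\setminus B$ *linked* if $2\le|A|\le r$ and $F(\hat\mu)>\tau$ for every split of $A$ into two nonempty parts. The components of the hypergraph of linked sets partition $V\setminus B$. For the correct guess, call this partition $\Pi(B,\tau)$. The next lemma shows that its blocks remain nearly independent under further conditioning. The loss depends on neither $p$ nor $|B|$.

**Lemma 7 (Stability).** Assume $\mathcal E$ and $\tau\ge\eta$.

(a) Each block of $\Pi(B,\tau)$ lies in one component of $G-B$.

(b) Let $C$ be a block, and let $A,S\subseteq V\setminus B$ be disjoint sets of size at most $r$. Then
$$\Delta^X_{B\cup S}(A\cap C,A\setminus C)\le64r^2L^r\tau .$$

*Proof.* On $\mathcal E$ we have $|F(\hat\mu)-\Delta_B^Y|\le\eta$. A set meeting two components of $G-B$ has a split with $\Delta_B^Y=0$, so it is not linked. This proves (a).

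For $U\subseteq V\setminus B$, consider the $\ell_1$ distance from $P(x_U\mid x_B)$ to the set of laws that are products across the blocks. Let $\Gamma(U)$ be its average over $x_B$. Note that $\Gamma$ is monotone in $U$.

*Small sets.* Let $|U|\le r$. If $U$ lies in one block, then $\Gamma(U)=0$. Otherwise $U$ is not linked, so some split has $\Delta^Y_B(U_1,U_2)\le2\tau$. By (2), $\Gamma(U)\le\Gamma(U_1)+\Gamma(U_2)+2L^r\tau$. Induction gives
$$\Gamma(U)\le\Gamma_0:=2rL^r\tau .$$

*Gluing.* Suppose that $X_U$ and $X_{U'}$ are independent given $X_B$ and $X_J$, where $J=U\cap U'$. We claim that
$$\Gamma(U\cup U')\le\Gamma(U)+2\Gamma(U').\tag{7}$$
Condition on $x_B$, and let $\nu,\nu'$ be the closest product laws on $U,U'$. Define $\nu'(\cdot\mid x_J)$ block by block, so that $\nu(x_U)\nu'(x_{U'\setminus J}\mid x_J)$ is again a product law. Its distance from $P_{U\cup U'}$ is at most
$$\|P_U-\nu\|_1+\|P_{U'}-P_J\,\nu'(\cdot\mid x_J)\|_1\le\|P_U-\nu\|_1+2\|P_{U'}-\nu'\|_1 .$$
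Averaging over $x_B$ proves (7).

*Larger sets.* Take a rooted tree decomposition of $G-B$ of width at most $t$. Choose a bag containing each node of $U$, and close this collection under lowest common ancestors. It then has fewer than $2|U|$ bags. Add them from the top down. Each new bag is separated from all earlier ones by its nearest chosen ancestor, and the two bags together have at most $r$ nodes. Repeated use of (7) gives $\Gamma(U)\le4|U|\Gamma_0$.

In particular, $\Gamma(A\cup S)\le16r^2L^r\tau$. Under a law that is a product across blocks given $X_B$, the variables $X_{A\cap C}$ and $X_{A\setminus C}$ are independent given $X_{B\cup S}$. Since $F$ is $4$-Lipschitz, (b) follows. ∎

*Proof of Theorem 5.* Let $K=65r^2L^r$, and choose an integer $g\ge\max\{2,K^{4/\zeta}\}$. Put
$$\beta=r(g+r),\qquad h=\lfloor\log_gp\rfloor+1,\qquad\tau_j=K^{j-1}\eta,\qquad u=K^h\eta .$$
Since $K$ does not depend on $g$, this choice is not circular, and it gives $u\le Kp^{\zeta/4}\eta$. Let $\mathcal F_j$ contain the partitions of all guesses at threshold $\tau_j$. Allow every grid kernel in (5). All kernel entries are at least $1/N$, so we may take $\omega=\log N$. Assume $\mathcal E$.

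*The plan.* Start with the level-$0$ *region* $V$, whose separator is $\emptyset$. Given a region $R$ of level $j$, take $B'$ from Lemma 6. The components of $G[R\setminus B']$ are regions of level $j+1$, each with separator $B'$. They are also components of $G-B'$. A region of level $j$ has at most $p/g^j$ nodes, so no region has level $h$.

The root of the plan is $(\emptyset,V)$. Its vertices at depth $j\ge1$ are the pairs $(B,C)$ where $B$ is the separator of a level-$j$ region $R$, and $C\subseteq R$ is a block of $\Pi(B,\tau_j)$. By Lemma 7(a), these blocks partition $R$. Each vertex carries the set $B'$ obtained from its region.

We must check that $C\setminus B'$ is a union of blocks of $\Pi(B',\tau_{j+1})$. This is trivial for $j=0$, so let $j\ge1$. Let $R'\subseteq R$ be a region of level $j+1$. Suppose that $A\subseteq R'$ has at most $r$ nodes and meets both $C$ and its complement. The law of $X_{R'}$, given any outside variables that include $X_{\partial R'}$, depends only on $X_{\partial R'}$. Lemma 7(b) with $S=\partial R'\setminus B$ therefore gives
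$$\Delta^Y_{B'}(A\cap C,A\setminus C)\le\Delta^X_{B\cup\partial R'}(A\cap C,A\setminus C)\le64r^2L^r\tau_j\le\tau_{j+1}-\eta .$$
So $A$ is not linked at level $j+1$. Hence no block of $\Pi(B',\tau_{j+1})$ inside $R'$ meets both $C$ and its complement, as required.

*The defect.* Fix a level-$j$ region $R$ and put $U=R\setminus B'$. Entropy is subadditive, and $B'\supseteq\partial R$. So the defects of the vertices belonging to $R$ sum to at most
$$\sum_{C'\subseteq U}H(X_{C'}\mid X_{B'})-H(X_U\mid X_{B'}),\tag{8}$$
where $C'$ ranges over blocks of $\Pi(B',\tau_{j+1})$.

Order $U$ from the top down in a tree decomposition of $G[U]$. Given $X_{B'}$, each $X_v$ depends on its predecessors only through a set $\mathrm{pa}(v)$ of at most $t$ of them. Let $C_v$ be the block of $v$, and let $A_v=\{v\}\cup\mathrm{pa}(v)$. By the chain rule, (8) is at most
$$\sum_{v\in U}\big[H(X_v\mid X_{\mathrm{pa}(v)\cap C_v},X_{B'})-H(X_v\mid X_{\mathrm{pa}(v)},X_{B'})\big]\le\sum_{v\in U}I(X_{A_v\cap C_v};X_{A_v\setminus C_v}\mid X_{B'}).$$
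Lemma 7(b) with $S=\emptyset$ gives $\Delta^X_{B'}(A_v\cap C_v,A_v\setminus C_v)\le u$. By (3), each term is at most $\phi(u)$. Summing over regions and levels,
$$\kappa\le ph\,\phi(u).$$
Under Assumption 2, bound each mutual information by the corresponding $\chi^2$ divergence instead. Its reference law has entries at least $\alpha^{2\beta+r}$, so
$$\kappa\le ph\,u^2\alpha^{-2\beta-r}.$$

*The sample size.* Take $N$ to be a sufficiently large polynomial in $p/\epsilon$.

In general, choose $\eta$ so that $u$ is a small constant times $\epsilon/(ph\log(p/\epsilon))$. Then (4) holds, and (6) is at most $\epsilon$, for
$$n_0=p^{2+\zeta/2}\epsilon^{-2}\operatorname{polylog}(p/\epsilon)\log(1/\delta).$$

Under Assumption 2, choose $\eta$ so that $u^2$ is a small constant times $\epsilon/(ph)$. Every region below the root is connected and disjoint from its separator, so the second value of $\gamma$ in Lemma 1 applies. Now it suffices to take
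$$n_0=p^{1+\zeta/2}\epsilon^{-1}\operatorname{polylog}(p/\epsilon)\log(1/\delta).$$
In both cases there are $O(\log p)$ batches. ∎

## 5 Converse: Invertibility Cannot Be Dropped

The *$s$-sparse noisy parity* problem asks us to distinguish, from samples, the uniform law on $\{\pm1\}^p$ from the law $2^{-p}(1+\frac12\prod_{i\in S}u_i)$. Here $S$ is an unknown set of size $s$. The best known algorithms take time $p^{\Omega(s)}$ (Valiant, 2015). It is conjectured that no exponent independent of $s$ is possible. Mossel and Roch (2006) encoded parity in one particular hidden Markov model. We encode it behind each channel in a broad class.

**Theorem 8.** Fix a rational channel $W$ with distinct columns and $\dim\ker W\ge2$. There is $\alpha>0$ with the following property. Consider hidden tree models that satisfy Assumption 2 and use the known channel $W$ at every node. Suppose that for some constant $c\ge1$ and every $\epsilon$, an algorithm running in time $O_\epsilon(p^c)$ outputs, with probability at least $3/4$, a circuit evaluating a law $\hat Q$ with $D_{\rm KL}(P_Y\|\hat Q)\le\epsilon$. Then $s$-sparse noisy parity can be solved in time $O_s(p^{c+1})$ for every $s\ge3$.

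*Proof.* Every vector in $\ker W$ sums to zero. Since $\dim\ker W\ge2$, there are symbols $x_1,x_2$ and vectors $z,z'\in\ker W$ whose values at $(x_1,x_2)$ are $(1,1)$ and $(1,-1)$. Products and quotients of vectors below are entrywise.

Choose weights $\lambda$ with $\lambda(x_1)=1$, with small positive values outside $\{x_1,x_2\}$, and with $\lambda(x_2)$ determined by $\sum_x\lambda zz'=0$. As the small values tend to zero, $\lambda zz'$ tends to $e_{x_1}-e_{x_2}$. This limit is not in $\ker W$, because the columns are distinct. Taking $\pi\propto1/\lambda$, we obtain a positive distribution $\pi$ such that
$$a=zz'/\pi\ \text{ sums to zero},\qquad w=Wa\ne0 .$$
Put $\nu=W\pi$. For $S=\{i_1,\dots,i_s\}$, define
$$P_X(x)=\prod_{v\in V}\pi(x_v)\prod_{j=1}^{s-1}\big(1+\theta_jf_j(x_{i_j})g_{j+1}(x_{i_{j+1}})\big).$$
Here $f_1=g_s=a/\pi$, all other $f_j$ equal $z/\pi$, and all other $g_j$ equal $z'/\pi$. Take $\theta_1=\theta^2/2$ and $\theta_j=\theta$ for $j>1$, where $\theta=\theta(W)>0$ is small. All these functions have mean zero under $\pi$. So $P_X$ is a Markov chain on $S$ with transitions at least $\pi/2$, and the other nodes are independent. Assumption 2 holds with $\alpha$ depending only on $W$.

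Expand the product over subsets of edges and apply $W$ at every node. For a proper nonempty subset, some interior node meets exactly one chosen edge. That node contributes $Wz=0$ or $Wz'=0$. Hence
$$P_Y=\nu^{\otimes V}+\tfrac12\theta^s\,w^{\otimes S}\otimes\nu^{\otimes(V\setminus S)}.$$

Given a parity sample $u$, draw each $Y_i$ independently from $\nu+\theta u_iw$. This produces $\nu^{\otimes V}$ in the uniform case and $P_Y$ in the planted case. Both laws belong to the class. Their total variation distance is $d=\frac14(\theta\|w\|_1)^s$, which does not depend on $p$.

Run the learner with $\epsilon=d^2/8$, so that its total variation error is at most $d/4$. The distance from $\hat Q$ to $\nu^{\otimes V}$ is the mean of $(1-\hat Q/\nu^{\otimes V})_+$ under $\nu^{\otimes V}$. Estimate it from $O(d^{-2})$ draws and compare it with $d/2$. This distinguishes the two cases with probability at least $2/3$. ∎

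## 6 The Limits of Pre-Processing

Nikolakakis et al. (2019) call a processing rule appropriate if its edge weights eventually have the same order as the hidden mutual informations. Such a rule recovers the hidden tree exactly. The next example shows that no rule is appropriate for all invertible channels, which is why Corollary 4 is stated in terms of $\mathcal T(P)$. It also shows that identifiability up to leaf exchanges fails once the hidden transitions may be singular.

**Proposition 9.** For $k=m=4$, there are hidden models on the paths $1-2-3-4$ and $1-3-2-4$ with the same observable law. Each uses one invertible channel at all nodes. Each hidden layer has full support and a positive noiseless information threshold.

*Proof.* Identify the alphabet with $\{\pm1\}^2$. Let $A,B$ be uniform signs with $\mathbb E[AB]=1/2$. Each occurrence of $A_\rho$ or $B_\rho$ denotes $A$ or $B$ multiplied by a fresh independent sign of mean $\rho$. Set
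$$\begin{aligned}X&=\big((A_{1/2},A_{1/4}),\ (A,B_{1/2}),\ (B,A_{1/2}),\ (B_{1/2},B_{1/4})\big),\\X'&=\big((A_{1/4},A_{1/2}),\ (A_{1/2},B),\ (B_{1/2},A),\ (B_{1/4},B_{1/2})\big).\end{aligned}$$
Node $1$ depends on the others only through $A$, and node $4$ only through $B$. So $X$ is Markov on $1-2-3-4$, and $X'$ is Markov on $1-3-2-4$.

Observe $X$ by flipping each first coordinate with probability $1/4$. Observe $X'$ by flipping each second coordinate with probability $1/4$. In both cases the observation has the law of
$$\big((A_{1/4},A_{1/4}),\ (A_{1/2},B_{1/2}),\ (B_{1/2},A_{1/2}),\ (B_{1/4},B_{1/4})\big).$$

Both hidden laws have full support, and all pairs of nodes are dependent. For consecutive nodes $a-b-c$, we have $I(X_a;X_b)-I(X_a;X_c)=I(X_a;X_b\mid X_c)$. If this were zero, the intersection property of positive laws would make $X_a$ and $X_b$ independent. So the difference is positive. By data processing, each edge carries strictly more information than the endpoints of any longer path through it. This is positivity of the threshold, and the same argument applies to $X'$. ∎

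## 7 Conclusion & Future Directions

Over fixed alphabets, unknown invertible noise does not prevent polynomial-time learning of tree or bounded-treewidth models, whatever the hidden distribution. Under positivity, the sample size comes within an arbitrarily small power of the noiseless optimum.

Our algorithms rely on enumeration and are not practical as stated. Their running times are not polynomial in the alphabet sizes, and they do not cover countable alphabets. We also leave open proper learning at the near-optimal rate, and the complexity of channels with a one-dimensional kernel.

## Appendix A. Remaining Proofs

### A.1 Proof of Lemma 1

Write $D=D_{B,C}(Q)$ and $b=|C|\log N\ge2$. Replacing $\Psi$ by $\Phi_B$ changes the score by at most $bq/N$. For a function $f(x)$, which may depend on $Y_C$, put
$$\xi[f]=\sum_x\big(\Phi_B(x,Y_B)-\mathbb 1\{X_B=x\}\big)f(x).$$
By (1), $\xi[f]$ has mean zero. Its coefficients sum to zero and have $\ell_1$ norm at most $2L^\beta$, so $|\xi[f]|\le L^\beta\operatorname{osc}f$. The score of one sample equals
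$$-\log P(Y_C\mid X_B)+U+\xi[-\log Q(Y_C\mid\cdot)],\qquad U=\log\frac{P(Y_C\mid X_B)}{Q(Y_C\mid X_B)} .$$
The first term does not depend on $Q$ and goes into $Z$.

*The term $U$.* Let $\psi(s)=e^s-1-s$, which satisfies $\psi(s)\ge s^2/(2+|s|)$. We have $U\le b$, $\mathbb EU=D$ and $\mathbb Ee^{-U}\le1$. Hence
$$\mathbb E\psi(-U)\le D.\tag{9}$$
Let $|\lambda|\le1/b$. If $U<0$, the power series gives $\psi(\lambda U)\le\lambda^2\psi(-U)$. If $0\le U\le b$, then $\psi(\lambda U)\le\lambda^2U^2\le2b\lambda^2\psi(-U)$. Therefore
$$\log\mathbb Ee^{\lambda U}\le\lambda D+2b\lambda^2D .$$
Apply Chernoff's bound with $\lambda=\pm\theta/(4b)$. With probability at least $1-2e^{-\Lambda}$, the sample mean of $U$ is within $\theta D/2+4b\Lambda/(\theta n_0)$ of $D$.

*The term $\xi$.* Hoeffding's inequality gives the first value of $\gamma$, with failure probability $2e^{-\Lambda}$.

For the second value we may assume $B\ne\emptyset$, since otherwise $\xi=0$. Let $a=\alpha^\beta$, and let $R\supseteq C$ be connected and disjoint from $B$. Averaging Assumption 2 over $X_R$ gives $P(x_B\mid Y_C)\ge a$ and $P(x_B)\ge a$. By Bayes' rule, the function
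$$\rho(x)=\log\frac{P(Y_C\mid x)}{Q(Y_C\mid x)}$$
has oscillation at most $\omega'=\omega+2\log(1/a)$. Move $\xi[-\log P(Y_C\mid\cdot)]$ into $Z$, which leaves $\xi[\rho]$.

Some $x$ has $|\rho(x)|\ge\frac12\operatorname{osc}\rho$, so (9) gives
$$D\ge\mathbb E\sum_xP(x\mid Y_C)\,\psi(-\rho(x))\ge\frac{a\,\mathbb E(\operatorname{osc}\rho)^2}{8+2\omega'} .$$
Thus $|\xi[\rho]|\le L^\beta\omega'$ and $\mathbb E\,\xi[\rho]^2\le L^{2\beta}(8+2\omega')D/a$. Apply Bernstein's inequality and then the AM-GM inequality. With probability at least $1-2e^{-\Lambda}$, the sample mean of $\xi[\rho]$ has absolute value at most $\theta D/2+c(L,\alpha,\beta)\,\omega\Lambda/(\theta n_0)$. ∎

### A.2 Proof of Lemma 6

Take a rooted tree decomposition of $G$ with bags of size at most $r/2$. Charge each node of $R$ to the highest bag containing it. Moving up from the leaves, mark a bag whenever the charge in its subtree, excluding subtrees of bags already marked, exceeds $|R|/g$. This marks fewer than $g$ bags, and each component of unmarked bags has charge at most $|R|/g$.

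Next mark one bag for each node of $\partial R$, and close the marked set under lowest common ancestors. At most $2(g+r)$ bags are now marked. Each component of unmarked bags is adjacent to at most two marked bags.

Let $B'$ consist of the nodes of $R\cup\partial R$ that lie in marked bags, so that $|B'|\le r(g+r)$. All bags meeting a component $R'$ of $G[R\setminus B']$ lie in one unmarked component. Hence $|R'|\le|R|/g$. A node of $\partial R'$ lies both in a bag of that component and in a marked bag. It therefore lies in one of the at most two adjacent marked bags, and $|\partial R'|\le r$. ∎
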